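# The Cost of Specialization: How Readout Weights Set the Sample Complexity of Wide Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

To learn a wide two-layer network beyond its quadratic approximation, a learner has to specialize, that is, find individual neurons. This appears to be computationally hard, and it is open how the difficulty depends on the second-layer (readout) weights. We study networks with $M\le d/2$ orthonormal neurons in dimension $d$, a ReLU-like activation, and an arbitrary unknown readout vector. We give a polynomial-time algorithm whose risk is an explicit sum of two terms. The first is unavoidable for every learner. The second is the weight of the neurons whose readouts are crowded together. It is unavoidable for low-degree polynomials, even if they are given the span of each crowded group. For ReLU with Gaussian readouts, the resulting sample complexity is $Md+M^{7/3}$. For power-law readouts, the scaling law changes exponent after $d^{3/4}$ neurons. We also prove that unaided low-degree polynomials need about $M^3$ samples for Gaussian readouts. Our algorithm therefore beats the usual low-degree prediction by a polynomial factor, in the presence of label noise.

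## 1 Introduction

Barbier et al. (2025) predicted that a two-layer network of width proportional to $d$ becomes statistically learnable from $\Theta(d^2)$ samples, through a *specialization* transition at which individual neurons are identified. In their experiments, practical algorithms often fail to specialize and learn only the quadratic part of the teacher. Their evidence for hardness depends on the law of the readouts, and they report it as inconclusive for some laws.

Existing theory does not decide the matter. Sharp algorithmic thresholds are known when the width is fixed as $d\to\infty$ (Aubin et al., 2018; Defilippis et al., 2026a,b). For growing width there are upper bounds. Ren and Lee (2024) learn $M$ orthonormal neurons with equal readouts from $\tilde O(dM^{p-1})$ samples, where $p$ is the first nonzero Hermite degree above two. For power-law readouts, Nguyen and Barbier (2026) predict the Bayes-optimal scaling law, without a computational constraint.

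This leaves a basic question: how many samples does efficient specialization take, as a function of the readouts? We study it for an orthonormal first layer.

Two moments are available to the learner. The second moment separates neurons whose readouts differ enough. The $p$-th moment separates any neurons, at a cost that grows with the dimension of the space searched. For ReLU with Gaussian readouts, either method costs about $M^3$ samples, even inside the span of the neurons. We show that combining them is polynomially cheaper. Long before the second moment resolves a neuron, it confines that neuron to a short window of eigenvectors, where the tensor problem is small.

**Contributions**

- **An algorithm for every readout vector.** We define an explicit risk profile $\mathcal R(n)$ and attain it in polynomial time from $\tilde O(n)$ samples (Theorem 1). This gives the exponent $7/3$ and a new scaling law (Corollary 1).
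- **Matching lower bounds.** One term of $\mathcal R(n)$ is information-theoretically necessary. The other is necessary for polynomials of degree $d^{\Omega(1)}$, even with an oracle for the relevant subspaces (Theorem 2).
- **A separation from unaided low-degree methods.** At width $d/2$, with ReLU and Gaussian readouts, these methods need $d^{3-o(1)}$ samples, while $\tilde O(d^{7/3})$ suffice in polynomial time (Theorem 3).

**Related work**

*Learning wide networks.* Finding the span of the neurons and then separating them inside it is the strategy of Zhong et al. (2017) and Ren and Lee (2024). For activations with no Hermite component below degree $p$, Oko et al. (2024) prove an $\tilde O(Md^{p-1})$ bound for SGD, and Ren et al. (2025) derive SGD scaling laws. Mondelli and Montanari (2019) give conditional hardness for widths above $d^{3/2}$.

*Techniques.* Our localization lemma adapts the random characteristics that von Soosten and Warzel (2019) used for Gaussian perturbations of a diagonal matrix. The tensor step uses the lifting of Hopkins et al. (2015) and the random contractions of Ma et al. (2016) and Schramm and Steurer (2017). The lower bound extends the cumulant method of Schramm and Wein (2022) to nonlinear labels. It uses the path expansion of Weingarten functions (Collins and Śniady, 2006); see Kunisky et al. (2024) for related invariant calculations.

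*Limits of the low-degree heuristic.* Earlier exceptions include noiseless problems solved by lattice reduction (Zadik et al., 2022) and specially constructed testing problems, one of which is solved by an eigenvalue computation (Buhai et al., 2025).

## 2 Problem setting

**Notations.** We write $\|\cdot\|$ for the Euclidean, operator or Gaussian $L^2$ norm, and $\|\cdot\|_F$ for the Frobenius norm. $\mathrm{He}_k$ is the probabilist's Hermite polynomial or tensor. $T[v^j]$ is the tensor $T$ contracted with $j$ copies of $v$. Constants $C$ may depend on the activation and the noise level, and $d$ is large. "With high probability" means with probability at least $1-d^{-A}$, for any fixed $A$.

### 2.1 Teacher network

**Assumption 1.** Samples are independent copies of $(x,y)$ with
$$x\sim\mathcal N(0,I_d),\qquad y=F(x)+\varsigma\xi,\qquad F(x)=\sum_{m=1}^M a_m f(\theta_m^\top x).$$
Here $\xi\sim\mathcal N(0,1)$ is independent of $x$, and $\varsigma>0$ is fixed.

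1. **Weights.** The $\theta_m$ are orthonormal, $M\le d/2$, and $\|a\|\le1$.
2. **Activation.** The function $f$ is locally Lipschitz, with $|f(z)|+|f'(z)|\le C(1+|z|)^q$. Its coefficients $\alpha_k=\mathbb E[f(z)\mathrm{He}_k(z)]$ satisfy $\alpha_0=0$, $\alpha_2\ne0$, and
$$p:=\min\{k\ge3:\alpha_k\neq0\}\in\{3,4\}.$$

*Remark.* After centering, ReLU, GELU, softplus and the absolute value have $p=4$. A ReLU with nonzero bias has $p=3$.

Put $S_k=\sum_m a_m\theta_m^{\otimes k}$ and $B=S_2$, so that $\mathbb E[y\,\mathrm{He}_k(x)]=\alpha_kS_k$. Let $f_{\ge3}$ be the part of $f$ of Hermite degree at least three. We complete the neurons to an orthonormal basis $\theta_1,\dots,\theta_d$ and set $a_l=0$ for $l>M$.

### 2.2 Crowded neurons

For a sample size $n$ and a readout value $c$, define
$$L(c)=(nc^2)^{2/p},\qquad r(c)=\sqrt{L(c)/n}.$$
Informally, $L(c)$ is the largest dimension in which tensor methods find a neuron with readout $c$. The radius $r(c)$ is the sampling error of the second moment in that dimension.

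**Definition 1 (Risk profile).** Neuron $m$ is *weak* if $na_m^2<d$, and *strong* otherwise. A strong neuron is *crowded* if
$$\#\{l:|a_l-a_m|\le r(a_m)\}\ge L(a_m).$$
The risk profile is
$$\mathcal R(n)=\sum_m\min\{a_m^2,\,d/n\}+\sum_{m\text{ crowded}}a_m^2 .$$

For a strong readout $c$ we have
$$L(c)\ge\sqrt d,\qquad r(c)=|c|\,L(c)^{1/2-p/4}\le|c|\,d^{-1/8}.\tag{1}$$

We group the crowded neurons into *blocks*. Scan them in order of decreasing $|a_m|$. Select $m$ if the interval $[a_m-r(a_m),a_m+r(a_m)]$ misses all intervals selected earlier. The neurons with readouts in a selected interval form a block. Attach each remaining crowded neuron to a block whose interval caused its rejection. The blocks are disjoint and cover the crowded neurons. A block $\mathcal B$ with center $c$ satisfies
$$|\mathcal B|\ge L(c),\qquad |a_l-c|\le2r(c)\quad\text{for all }l\in\mathcal B.\tag{2}$$

### 2.3 Low-degree predictors

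**Definition 2.** A predictor $\hat F$ has *degree $D$* if it is a polynomial of total degree at most $D$ in the training inputs and labels. Its coefficients are arbitrary square-integrable functions of the test input. It is *oracle-aided* if the coefficients may also depend arbitrarily on $a$, on the span of each block, and on every $\theta_m$ ($m\le M$) outside the blocks.

## 3 Learning in spectral windows

Let $\tau=\sqrt{d/n}$, let $\gamma$ be a small constant, and let $K$ be a large power of $\log d$. Each step that uses data draws a fresh batch, shared by all windows and candidates. The learner knows $f$ and $\varsigma$, but not $a$ or $M$.

> **Algorithm 1: Specialization by spectral windows**
>
> **Phase I: windows.** Repeat $O(\log d)$ times. Draw $n_1=\lceil C_\gamma K^2n\rceil$ samples. Round each label at random to $\tilde y\in\{\pm K\}$, with conditional mean $\mathrm{clip}(y/\alpha_2,\pm K)$. Diagonalize $\hat B=n_1^{-1}\sum_i\tilde y_ix_ix_i^\top$. Each run of consecutive eigenvectors forms a *window* $U$.
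>
> **Phase II: candidates.** For each window, estimate the order-$p$ moment of $(U^\top x,y)$ and extract candidate neurons by random contraction (Appendix A.3).
>
> **Phase III: refinement.** Refine the candidates by projected power iteration. Keep those that are approximate eigenvectors of both $B$ and $S_p$ (Appendix A.4).
>
> **Output.** Estimates of the linear and quadratic parts of $F$, plus the higher-order parts of the recovered neurons (Appendix A.5).

### 3.1 Main results

**Theorem 1 (Upper bound).** Suppose Assumption 1 holds and $d\le n\le d^{O(1)}$. Algorithm 1 uses $n\,\mathrm{polylog}(d)$ samples and $\mathrm{poly}(d)$ time. With high probability, its output satisfies
$$\|\hat F-F\|^2\le C\,\mathcal R(n).$$

**Corollary 1 (Gaussian and power-law readouts).** Let $\chi=2p/(p+2)$, which is $4/3$ for $p=4$ and $6/5$ for $p=3$.

1. Let $a_m\sim\mathcal N(0,\frac1{2M})$ independently, with $M\to\infty$. Put
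$$n_*=Md+M^{1+\chi}.$$
In probability, $\mathcal R(n)\to0$ if $n/n_*\to\infty$, and $\mathcal R(n)\ge\frac12-o(1)$ if $n/n_*\to0$.
2. Let $a_m=c_\beta m^{-\beta}$, with $\beta>1/2$ and a normalizing constant $c_\beta$. Put
$$m_*=\min\{(n/d)^{1/(2\beta)},\ n^{1/(2\beta+\chi)}\}.$$
If $n\ge d$ and $m_*=o(M)$, then $\mathcal R(n)\asymp m_*^{1-2\beta}$.

For equal readouts $a_m=M^{-1/2}$, the threshold can be read directly from Definition 1. The two cases compare as follows.

| Readouts | $p=4$ (ReLU) | $p=3$ |
|---|---|---|
| Equal | $Md+M^3$ | $Md+M^{5/2}$ |
| Gaussian | $Md+M^{7/3}$ | $Md+M^{11/5}$ |

*Remark.* For ReLU with Gaussian readouts, the sample size matches the parameter count $Md$, up to logarithms, for all widths up to $d^{3/4}$. For power-law readouts, the risk is
$$(d/n)^{1-\frac1{2\beta}}+n^{-\frac{2\beta-1}{2\beta+4/3}}.$$
The first term has the Bayes-optimal exponent predicted by Nguyen and Barbier (2026). The second dominates once more than $d^{3/4}$ neurons have been learned.

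### 3.2 Proof sketch of Theorem 1

The main step shows that $\theta_m$ lies almost entirely in a window of $O(L(a_m))$ eigenvectors of $\hat B$. Operator-norm perturbation theory is too coarse for this, because $\|\hat B-B\|$ can far exceed the window width $r(a_m)$.

We instead add the samples one at a time and follow the resolvent. Rounding makes $\tilde y^2$ constant, so the leading drift of the resolvent amounts to a scalar shift of the spectrum. Moving the spectral parameter cancels this shift. What remains is nearly a martingale, and Doob's inequality controls it.

Inside a window of dimension $O(L)$, the tensor step needs $nc^2\gtrsim L^{p/2}$, which holds by the definition of $L$. A covering argument charges the neurons we miss to the weak and crowded ones.

## 4 Lower bounds

In this section the first layer is a uniformly random orthonormal frame.

**Theorem 2 (Both terms are necessary).** Suppose Assumption 1 holds.

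1. Every predictor trained on at most $n$ samples, even with knowledge of $a$, satisfies
$$\mathbb E\|\hat F-F\|^2\ge C^{-1}\sum_m\min\{a_m^2,d/n\}.$$
2. For every $\varepsilon\in(0,1)$ there is $c_0>0$ such that every oracle-aided predictor of degree $D\le d^{c_0}$, trained on at most $nd^{-\varepsilon}$ samples, satisfies
$$\mathbb E\|\hat F-F\|^2\ge(1-o(1))\,\|f_{\ge3}\|^2\sum_{m\text{ crowded}}a_m^2.$$
The $o(1)$ is uniform in $a$, $M$ and $n$.

*Proof idea.* Given the span of a block, its neurons are hidden by a Haar rotation. The correlation of a polynomial with these neurons expands into joint cumulants times expected derivatives. A Markov–Bernstein inequality controls the derivatives, and Weingarten calculus controls the cumulants.

The oracle is included because Phase I is not a low-degree computation. It supplies an idealized output of that phase. Within a block, $B$ differs from a multiple of the identity by at most $2r(c)$, which is far below the sampling error at $nd^{-\varepsilon}$ samples. The next theorem shows that omitting the oracle gives the wrong threshold.

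**Theorem 3 (Unaided polynomials need more samples).** Fix $\varepsilon\in(0,1)$ and let $d^{2/p+\varepsilon}\le M\le d/2$. Let the readouts be independent $\mathcal N(0,\frac1{2M})$ variables, unknown to the learner. There is $c_1>0$ such that every predictor of degree at most $d^{c_1}$, trained on at most $d^{-\varepsilon}M^{1+p/2}$ samples, satisfies
$$\mathbb E\|\hat F-F\|^2\ge\left(\tfrac12-o(1)\right)\|f_{\ge3}\|^2.$$

Up to $o(1)$, this is the risk of the best quadratic approximation of $F$. In contrast, Algorithm 1 has vanishing risk with $\tilde O(Md+M^{1+\chi})$ samples, and $\chi<p/2$.

## 5 Discussion

**Limitations.** Theorem 2(2) concerns a restricted class of predictors. It is evidence of hardness, and is not a lower bound for all polynomial-time algorithms. We assume orthonormal neurons, whereas Barbier et al. (2025) use independent weights. Odd activations are excluded by $\alpha_2\neq0$. The exponent of the running time is a large constant.

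**Future work.** With independent weights at proportional width, the neurons are no longer eigenvectors of $B$, and the threshold may differ. It is also open whether gradient descent can exploit the spread of the readouts as Phase I does.

## A Full proof of Theorem 1: learning in spectral windows

In this appendix, constants $C$ do not depend on $\gamma$, while $C_\gamma$ may. We first record three estimates.

The Marcinkiewicz–Zygmund inequality and $\|a\|\le1$ give $\|y\|_{L^s}\le Cs^{(q+1)/2}$ for $s\ge2$. We can therefore choose $K=\mathrm{polylog}(d)$ so that $B':=\mathbb E[\tilde yxx^\top]$ satisfies $\|B'-B\|\le n^{-4}$. Bernstein's inequality and a net of the sphere give $\|\hat B-B'\|\le CK\sqrt{d/n_1}$ with high probability. Hence
$$\|\hat B-B\|\le\gamma\tau.\tag{3}$$

By Cauchy–Schwarz and Lemma 10, for every $U$ with orthonormal columns and every tensor $T$,
$$\mathbb E\langle y\,\mathrm{He}_k(U^\top x),T\rangle^2\le C_k\|T\|_F^2.\tag{4}$$

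For a unit vector $v$, it follows that $y\,\mathrm{He}_k(x)[v^{k-1}]$ has mean squared norm at most $C_kd$. Fix $k$ with $\alpha_k\ne0$. By Lemma 9, a fresh batch of $C_\gamma n\log d$ samples gives estimates with
$$\|\hat s_k(v)-S_k[v^{k-1}]\|\le\gamma\tau.\tag{5}$$
With high probability, this holds for all $v$ in any given list of polynomial size.

### A.1 Regular neurons

Let $m$ be strong, and write $L=L(a_m)$ and $r=r(a_m)$. Call $m$ *regular* if
$$\#\{l:|a_l-a_m|\le\varrho\}\le20L\varrho/r\qquad\text{for all }\varrho\in[r,|a_m|/2].$$

**Lemma 1.** The sum of $a_m^2$ over all neurons that are not regular is at most $37\mathcal R(n)$. Every regular neuron satisfies
$$\sum_{l=1}^d\frac{r^2}{(a_l-a_m)^2+r^2}\le104L.\tag{6}$$

*Proof.* Call the sum of squared readouts over a set its mass. The weak and crowded neurons have mass at most $\mathcal R(n)$.

Let $m$ be strong but not regular, and let $I_m=[a_m-\varrho,a_m+\varrho]$ violate the condition. For $c\in I_m$ we have $L(c)\le2L$ and $r(c)\ge r/2$. Cover $I_m$ by at most $5\varrho/r$ subintervals of length at most $r/2$. A subinterval containing a strong, uncrowded readout contains fewer than $2L$ readouts. So at least half of the readouts in $I_m$ are weak or crowded.

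Magnitudes in $I_m$ differ by a factor of at most $3$. The mass of $I_m$ is thus at most $18$ times its weak or crowded mass. A minimal subfamily of the $I_m$ with the same union covers each point at most twice. The strong, irregular neurons therefore have mass at most $36\mathcal R(n)$. Adding the weak neurons proves the first claim.

In (6), distances up to $r$ contribute at most $20L$. The dyadic shells up to $|a_m|/2$ contribute at most $\sum_{i\ge1}4^{1-i}\cdot20L2^i=80L$. The rest contributes at most $4dr^2/a_m^2\le4L$. ∎

### A.2 Localization

**Lemma 2.** Let $m$ be regular. With probability at least $1/2$, $\hat B$ has a window $U$ such that:

- its dimension is at most $CL(a_m)$;
- $\|U^\top\theta_m\|^2\ge1-\gamma$;
- its eigenvalues lie within $\sqrt\gamma|a_m|$ of $a_m$.

*Proof.* Write $L=L(a_m)$, $r=r(a_m)$ and $\theta=\theta_m$. On the event (3),
$$\|(\hat B-a_m)\theta\|\le\gamma|a_m|.\tag{7}$$

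Suppose first that $L\ge a_m^{-2}$. Take all eigenvalues within $\sqrt\gamma|a_m|$ of $a_m$. Then (7) gives the overlap. By Weyl's inequality, the dimension is at most $\#\{l:|a_l|\ge|a_m|/2\}\le4L$.

Now suppose that $L<a_m^{-2}$. Since $p\le4$, (1) gives $r\ge|a_m|L^{-1/2}>a_m^2\ge d/n$. Put $\mu=K/n_1$ and $\delta=K^2n/n_1$. We can make $\delta$ as small as we like through $C_\gamma$. We will use
$$\mu^2=\frac{\delta}{nn_1},\qquad\mu d\le r,\qquad nr^2=L\ge1.$$

*The flow.* For $0\le t\le n_1$, define
$$H_t=\Big(1-\frac t{n_1}\Big)B'+\frac1{n_1}\sum_{i\le t}\tilde y_ix_ix_i^\top,\qquad G_t=(H_t-z_t)^{-1},$$
where $z_0=a_m+\mathrm ir$ and $z_{t+1}=z_t-\mu^2\operatorname{tr}G_t$. Thus $H_{n_1}=\hat B$. We track
$$X_t=r\operatorname{Im}\operatorname{tr}G_t,\qquad Y_t=r\operatorname{Im}\theta^\top G_t\theta.$$
By (6) and $\|B'-B\|\le n^{-4}$, we have $X_0\le105L$ and $Y_0\ge1-o(1)$. Stop at the first time that $X_t>110L$.

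Each step before stopping decreases $\operatorname{Im}z_t$ by $\mu^2X_t/r\le110\delta r/n_1$. So $\operatorname{Im}z_t$ and $\operatorname{Im}z_{t+1}$ lie in $[(1-110\delta)r,r]$. It follows that
$$\|G_t\|\le\frac2r,\qquad\|G_t\|_F^2=\frac{\operatorname{Im}\operatorname{tr}G_t}{\operatorname{Im}z_t}\le Cn,\qquad|\operatorname{tr}G_t|\le C\sqrt{dn}\le Cn.$$

*One step.* Condition on the past and write $G=G_t$. Put
$$\Delta=-B'/n_1+\mu^2(\operatorname{tr}G)I,\qquad\tilde G=(G^{-1}+\Delta)^{-1}.$$
Then $\|\Delta\|\le C/n_1$. The matrix $\tilde G$ is the resolvent of a real symmetric matrix at $z_{t+1}$, so $\|\tilde G\|\le2/r$. The resolvent identity gives
$$\tilde G-G=-\tilde G\Delta G=-\tilde G\Delta\tilde G-\tilde G\Delta G\Delta\tilde G.$$
In particular, $\|\tilde G\|_F^2\le Cn$ and $|\operatorname{tr}\tilde G-\operatorname{tr}G|\le C$.

Let $(x,\tilde y)$ be the next sample, $s=\tilde y/n_1\in\{\pm\mu\}$, and $Q=x^\top\tilde Gx$. The Sherman–Morrison formula gives
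$$G_{t+1}=\tilde G-\frac{s}{1+sQ}\tilde Gxx^\top\tilde G,\qquad\frac s{1+sQ}=s-\mu^2Q+\frac{s^3Q^2}{1+sQ}.$$
It also gives
$$|1+sQ|^{-1}=|1-sx^\top G_{t+1}x|\le1+2\mu\|x\|^2/r.$$
All fixed moments of this quantity are bounded, because $\mu d\le r$. Moreover, $\|Q\|_{L^8}\le C\sqrt{dn}$.

We have $\mathbb E[sxx^\top]=B'/n_1$ and $\mathbb E[Qxx^\top]=(\operatorname{tr}\tilde G)I+2\tilde G$. Hence $\mathbb EG_{t+1}-G=\tilde GW\tilde G$, where
$$W=\mu^2(\operatorname{tr}\tilde G-\operatorname{tr}G)I+2\mu^2\tilde G-\Delta G\Delta-\mathbb E\Big[\frac{s^3Q^2}{1+sQ}xx^\top\Big].$$
Using $\|\mathbb E[\zeta xx^\top]\|\le C\|\zeta\|_{L^2}$ for the last term,
$$\|W\|\le C\Big(\mu^2+\frac{\mu^2}r+\frac1{n_1^2r}+\mu^3dn\Big)\le\frac{C\delta r}{n_1}.$$

The conditional drift of $X_t$ is at most $r\|W\|\|\tilde G\|_F^2\le C\delta L/n_1$ in absolute value. That of $Y_t$ is at most $r\|W\|\|\tilde G\|^2\le C\delta/n_1$. Their conditional variances are at most
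$$Cr^2\mu^2\|\tilde G\|_F^4\le C\delta L/n_1\qquad\text{and}\qquad Cr^2\mu^2\|\tilde G\|^4\le C\delta/n_1.$$

*Conclusion.* Apply Doob's maximal inequality to the martingale parts of the stopped processes. With probability at least $0.9$, we have $|X_t-X_0|\le C\sqrt\delta L$ and $|Y_t-Y_0|\le C\sqrt\delta$ throughout. For small $\delta$, the process then never stops.

Write $z_{n_1}=\lambda_0+\mathrm ir'$ and $h(\lambda)=r'^2/((\lambda-\lambda_0)^2+r'^2)$. We have shown that
$$\operatorname{tr}h(\hat B)\le110L,\qquad\theta^\top h(\hat B)\theta\ge1-C\sqrt\delta.$$
Let $U$ consist of the eigenvectors with $|\lambda-\lambda_0|\le r'$. Then $UU^\top\preceq2h(\hat B)$ and $I-UU^\top\preceq2(I-h(\hat B))$. These give the bounds on dimension and overlap.

By (7), some eigenvalue in the window lies within $2\gamma|a_m|$ of $a_m$. The window has width at most $2r=o(|a_m|)$, which gives the last claim. ∎

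After $O(\log d)$ repetitions, with high probability every regular neuron has such a window.

### A.3 Candidates from a window

For a window $U$ of dimension $N$, let $c$ be its largest eigenvalue. Skip the window if $c=0$. From $n$ fresh samples, form
$$Z=\frac1{c\,\alpha_pn}\sum_{i=1}^ny_i\,\mathrm{He}_p(U^\top x_i).$$
Define a self-adjoint operator on $N\times N$ matrices by
$$\mathcal Y(X)=Z[\cdot,\cdot,X]\quad(p=4),\qquad\mathcal Y(X)=\sum_{i=1}^NZ_iXZ_i'\quad(p=3).$$
Here $Z_i=Z[e_i]$, and $Z'$ is an independent copy of $Z$. For an operator $T$, let
$$\|T\|_*^2=\max\Big\{\Big\|\sum_{i,j}T_{ij}T_{ij}^\top\Big\|,\Big\|\sum_{i,j}T_{ij}^\top T_{ij}\Big\|\Big\},\qquad T_{ij}=T(e_ie_j^\top).$$
The norm $\|T\|_*$ is the larger of the operator norms of two unfoldings of $T$. Phase II has three steps.

1. Apply Lemma 9 to $C_\gamma\log d$ copies of $\mathcal Y$, obtaining $\hat{\mathcal Y}$.
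2. Find $T$ with $\|T-\hat{\mathcal Y}\|\le2\gamma$ and $\|T\|_*\le5$ by convex programming. Skip the window if none is found.
3. For each of $d^{C_\gamma}$ standard Gaussian matrices $G$, output $\pm Uv$, where $v$ is the top left singular vector of $T(G)$.

**Lemma 3.** For a window as in Lemma 2, with high probability some output lies within $C\sqrt\gamma$ of $\theta_m$.

*Proof.* By (3), $\|BU\|\le2|c|$. Put $w_l=U^\top\theta_l$, so that $\bar Z:=\mathbb EZ=\sum_l(a_l/c)w_l^{\otimes p}$. This tensor arises from $\sum_l\theta_l^{\otimes p}$ by applying $U^\top B/c$ to one mode and $U^\top$ to the others. Hence every matrix unfolding of $\bar Z$ has norm at most $2$.

By (4), $\operatorname{Var}\langle Z,T\rangle\le\nu\|T\|_F^2$ for all $T$, with $\nu=C/(nc^2)$. Since $N\le CL(a_m)$, we have $\nu N^{p/2}\le C$.

*Estimation.* Let $\|X\|_F=1$. For $p=4$, we get $\mathbb E\|\mathcal Y(X)\|_F^2\le4+\nu N^2$. For $p=3$, use the orthogonal decomposition
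$$\mathcal Y(X)=\sum_i\bar Z_iX\bar Z_i+\sum_i(Z_i-\bar Z_i)X\bar Z_i+\sum_iZ_iX(Z_i'-\bar Z_i).$$
Applying the variance bound entry by entry gives
$$\mathbb E\|\mathcal Y(X)\|_F^2\le16+4\nu N+\nu N(4+\nu N^2).$$
In both cases $\|\mathbb E\mathcal Y^2\|\le C$. By Lemma 9, $\|\hat{\mathcal Y}-\bar{\mathcal Y}\|\le\gamma$ with high probability, where $\bar{\mathcal Y}=\mathbb E\mathcal Y$.

*Feasibility.* For $p=4$, $\|\bar{\mathcal Y}\|_*\le2$. For $p=3$ and a unit vector $v$,
$$\sum_{i,j}\|\bar{\mathcal Y}(e_ie_j^\top)^\top v\|^2=\sum_i\big\|\bar Z\big[\bar Z[v,e_i]\big]\big\|_F^2\le4\|\bar Z[v]\|_F^2\le16,$$
and the transposed bound follows by symmetry. So the feasible set contains a Frobenius ball of radius $\gamma$ around $\bar{\mathcal Y}$. The ellipsoid method finds a feasible $T$ in polynomial time, and $\|T-\bar{\mathcal Y}\|\le3\gamma$.

*Rounding.* Let $w=w_m/\|w_m\|$, so that $\|Uw-\theta_m\|\le C\sqrt\gamma$. The linear map
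$$v\mapsto\sum_l(a_l/c)(\theta_l^\top v)\,w_l^{\otimes(p-1)}$$
has norm at most $2$. Comparing its values at $Uw$ and $\theta_m$ gives $\|\bar Z[w]-w^{\otimes(p-1)}\|_F\le C\sqrt\gamma$. Now $\bar{\mathcal Y}(ww^\top)$ equals $\bar Z[w^2]$ for $p=4$, and the matrix square of $\bar Z[w]$ for $p=3$. Therefore $\|T(ww^\top)-ww^\top\|\le C\sqrt\gamma$.

Write $G=g\,ww^\top+G^\perp$, with $g\sim\mathcal N(0,1)$ independent of $G^\perp$. By Jensen's inequality and Lemma 11,
$$\mathbb E\|T(G^\perp)\|\le\mathbb E\|T(G)\|\le5\sqrt{2\log2d}.$$
With probability $d^{-O(1/\gamma)}$, we have both $\|T(G^\perp)\|\le15\sqrt{\log2d}$ and $g\ge\sqrt{\gamma^{-1}\log2d}$. In that case $\|T(G)/g-ww^\top\|\le C\sqrt\gamma$, so $v$ is within $C\sqrt\gamma$ of $\pm w$. With high probability, some trial succeeds. ∎

### A.4 Refinement and testing

Consider a candidate $v$ from a window of $\hat B$ with value $c$. Let $\Pi$ be the spectral projector of $\hat B$ onto $[-2|c|,2|c|]$. Repeat $O(\log d)$ times: replace $v$ by the normalization of $c^{-1}\Pi\hat s_p(v)$.

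Then, with fresh estimates, put $\lambda=v^\top\hat s_2(v)$. Accept the pair $(\lambda,v)$ if
$$|\lambda|\ge\tau/2,\qquad\|\hat s_2(v)-\lambda v\|\le\sqrt\gamma\,\tau,\qquad\|\hat s_p(v)-\lambda v\|\le\sqrt\gamma\,\tau.$$

**Lemma 4.** Assume (3) and (5). The candidate of Lemma 3 is accepted and remains within $C\sqrt\gamma$ of $\theta_m$. Conversely, for every accepted pair there is an $m$ with
$$|a_m|\ge\tau/4,\qquad|\lambda-a_m|+|\lambda|\min_\pm\|v\pm\theta_m\|\le C\sqrt\gamma\,\tau.$$

*Proof.* Write $v_l=\theta_l^\top v$.

For the first claim, let $e=\|v-\theta_m\|$ and $\rho=\gamma\tau/|c|\le2\gamma$. By (3),
$$\|B\Pi\|\le3|c|,\qquad\|(I-\Pi)\theta_m\|\le2\rho,\qquad\|B(I-\Pi)\theta_m\|\le C\rho|c|.$$
The last bound uses that $\hat B$ commutes with $\Pi$. Every iterate lies in the range of $\Pi$, so $\|B(v-\theta_m)\|\le C|c|(e+\rho)$. Consequently,
$$\|S_p[v^{p-1}]-a_mv_m^{p-1}\theta_m\|\le\|B(v-\theta_m)\|\max_{l\ne m}|v_l|\le C|c|(e+\rho)e.$$

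The next iterate thus has error at most $C(e^2+\rho)$. Starting from $e\le C\sqrt\gamma$, we reach $e\le C\rho$ in $O(\log d)$ rounds. Both $Bv$ and $S_p[v^{p-1}]$ are then within $C\gamma\tau$ of $a_mv$. For small $\gamma$, the test accepts.

For the converse, use the identity
$$\lambda v_l(1-v_l^{p-2})=(\lambda v_l-a_lv_l^{p-1})+v_l^{p-2}(a_l-\lambda)v_l,\qquad l\le d.$$
For an accepted pair, the right side has Euclidean norm at most $4\sqrt\gamma\tau$. Let $m$ maximize $|v_m|$. For $l\ne m$ we have $|v_l|\le2^{-1/2}$, so $1-v_l^{p-2}\ge1/4$. Hence
$$\Big(\sum_{l\ne m}v_l^2\Big)^{1/2}\le\frac{16\sqrt\gamma\,\tau}{|\lambda|}\le32\sqrt\gamma.$$
Finally, $|a_m-\lambda||v_m|\le\|Bv-\lambda v\|\le2\sqrt\gamma\tau$. This gives the remaining bounds. ∎

### A.5 The predictor

*Selection.* Keep a maximal set of accepted vectors whose pairwise inner products are at most $1/2$ in absolute value. By Lemma 4, this leaves one pair $(\lambda_m,v^{(m)})$ for each $m$ in a set $\mathcal A$. The set $\mathcal A$ contains all regular neurons, and $|\mathcal A|\tau^2\le16\mathcal R(n)$.

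*Signs.* If $f_{\ge3}$ is even, signs do not matter, and we replace $\theta_m$ by $-\theta_m$ where needed in the analysis of that part. Otherwise, fix an odd $k\ge3$ with $\alpha_k\ne0$. For an accepted pair,
$$\Big|\sum_{l\ne m}a_lv_l^k\Big|\le32\sqrt\gamma\,\|Bv\|\le C\sqrt\gamma|\lambda|.$$
So $\lambda\,v^\top\hat s_k(v)$ has the sign of $v_m$. We flip $v$ if it is negative.

*Higher-order part.* Let $(\hat\theta_m)_{m\in\mathcal A}$ be the orthonormal family minimizing $\sum\lambda_m^2\|\hat\theta_m-v^{(m)}\|^2$. It is computed by a polar decomposition. Comparing with the true neurons gives
$$\sum_{m\in\mathcal A}\lambda_m^2\|\hat\theta_m-\theta_m\|^2\le C|\mathcal A|\tau^2.$$
Put $P_{ml}=\hat\theta_m^\top\theta_l$. The rows and columns of $P$ have norm at most one. So for $k\ge3$,
$$\begin{aligned}\Big\|\sum_{m\in\mathcal A}\lambda_m(\hat\theta_m^{\otimes k}-\theta_m^{\otimes k})\Big\|_F^2&\le2\sum_m\lambda_m^2(1-P_{mm}^k)+\sum_{m\ne l}(\lambda_m^2+\lambda_l^2)P_{ml}^2\\&\le(k+2)\sum_m\lambda_m^2\|\hat\theta_m-\theta_m\|^2.\end{aligned}$$

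With Lemmas 1 and 4, this gives $\|\sum_{\mathcal A}\lambda_m\hat\theta_m^{\otimes k}-S_k\|_F^2\le Ck\mathcal R(n)$. We also have $\sum_kk\alpha_k^2/k!=\mathbb Ef'(z)^2<\infty$. Therefore $\sum_{\mathcal A}\lambda_mf_{\ge3}(\hat\theta_m^\top x)$ approximates the higher-order part of $F$ with squared error $C\mathcal R(n)$.

*Quadratic part.* Set to zero the eigenvalues of $\hat B$ of magnitude below $\tau$. Let $B_1$ be the part of $B$ with $|a_m|\ge\tau/2$. By (3), the thresholded matrix has rank at most $\operatorname{rank}B_1$ and is within $2\tau$ of $B_1$ in operator norm. Its squared Frobenius distance to $B$ is therefore at most $C\sum_m\min\{a_m^2,\tau^2\}$.

*Linear part.* If $\alpha_1\ne0$, estimate $S_1$ by (5), and replace the estimate by zero if its norm is below $\tau$. The squared error is at most $C\min\{\|a\|^2,\tau^2\}\le C\mathcal R(n)$.

Adding the three parts proves Theorem 1. ∎

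## B Full proof of Theorem 2: lower bounds

Put $g_k=\mathbb E_x[\hat F(x)\mathrm{He}_k(x)]$, a symmetric tensor depending on the data. Then
$$\|\hat F-F\|^2=\sum_k\frac{\|g_k-\alpha_kS_k\|_F^2}{k!}.\tag{8}$$

### B.1 The statistical term

We use a van Trees argument on the orthogonal group. Let $g$ be the projection of $g_p/\alpha_p$ onto the Frobenius unit ball. Projection does not increase the distance to $S_p$. Take the completed basis to be Haar distributed, and write $\mathcal E=g-S_p$ in that basis.

Fix $m\le M<i$, and rotate the basis so that $\dot\theta_m=\theta_i$ and $\dot\theta_i=-\theta_m$. The data law is differentiable in quadratic mean along this rotation, with score
$$\mathsf s=\varsigma^{-1}a_m\sum_t\xi_tf'(\theta_m^\top x_t)\,\theta_i^\top x_t,\qquad\mathbb E\mathsf s^2\le Cna_m^2.$$
Let $\phi=\langle g,\theta_m^{\otimes(p-1)}\otimes\theta_i\rangle=\mathcal E_{m\cdots mi}$. With the data held fixed,
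$$\dot\phi=(p-1)\mathcal E_{m\cdots mii}-\mathcal E_{m\cdots m}-a_m.$$
Invariance of Haar measure gives $\mathbb E\dot\phi+\mathbb E[\phi\,\mathsf s]=0$.

Put $e_m^2=\mathbb E\|\mathcal E[\theta_m]\|_F^2$. Average the last identity over the $d-M\ge d/2$ values of $i$, and apply Cauchy–Schwarz:
$$|a_m|\le p\,e_m+C|a_m|\sqrt{n/d}\;e_m.$$
Hence $e_m^2\ge C^{-1}\min\{a_m^2,d/n\}$. Since $\sum_me_m^2\le\mathbb E\|\mathcal E\|_F^2$, part 1 follows from (8).

### B.2 Conditioning on a block

Let $n'\le nd^{-\varepsilon}$ be the number of samples. Fix a block $\mathcal B$ with center $c$, size $N+1$ and span $V$. By (1), (2) and $\|a\|\le1$,
$$\frac{|c|}{\sqrt2}\le|a_l|\le\sqrt2|c|\quad(l\in\mathcal B),\qquad c^2\le\frac2N,\qquad\sqrt d\le L(c)\le2N.\tag{9}$$

Put $\beta_l=a_l/\|a_{\mathcal B}\|$ and $u=\sum_{l\in\mathcal B}\beta_l\theta_l$. Let $\mathcal G$ be generated by $V$, $u$, and all neurons outside $\mathcal B$. It contains the oracle's information. Given $\mathcal G$,
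$$\theta_l=\beta_lu+Ov_l\qquad(l\in\mathcal B).\tag{10}$$
Here $O$ is Haar distributed on the orthogonal group of the $N$-dimensional space $V\cap u^\perp$. The $v_l$ are fixed vectors in that space, with Gram matrix $I-\beta\beta^\top$. Since $|\beta_l|\le2/\sqrt{N+1}$, this matrix has entries bounded by $1$ and absolute row sums at most $3$.

### B.3 A Markov–Bernstein inequality

Let $\nabla_V$ denote the gradient in the labels and in the components of the inputs along $V$.

**Lemma 5.** Let $1\le D\le d^{c_0}$, with $c_0$ small. For any fixed first layer and any polynomial $g$ of degree at most $D$ in the data,
$$\mathbb E\|\nabla_Vg\|^2\le(2D)^C\,\mathbb Eg^2.$$

*Proof.* The variables $z_{il}=\theta_l^\top x_i$ and $\xi_i$ are independent standard Gaussians. Let $G$ be $g$ expressed in these variables. Each label is a sum of functions of single variables. So $G$ is a sum of functions of at most $D$ variables each, and the Efron–Stein decomposition gives
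$$\sum_w\mathbb E\operatorname{Var}_wG\le D\,\mathbb EG^2,\tag{11}$$
where $w$ runs over all the variables.

A polynomial $h$ of degree at most $D$ in one Gaussian variable satisfies $\mathbb Eh'^2\le D\operatorname{Var}h$. Therefore
$$\varsigma^2\sum_i\mathbb E(\partial_{y_i}g)^2=\sum_i\mathbb E(\partial_{\xi_i}G)^2\le D^2\,\mathbb EG^2.\tag{12}$$

Now fix $l\in\mathcal B$ and all variables except $z=z_{il}$ and $\xi=\xi_i$. Then $G=\mathcal Uh$ for a polynomial $h(z,\xi)$ of degree at most $D$, where
$$\mathcal Uh(z,\xi)=h\big(z,\ \xi+a_lf(z)/\varsigma\big).$$
The derivative of $g$ in $x_i$ along $\theta_l$, at fixed labels, is $\mathcal U\partial_zh$.

For a polynomial $P$ of degree at most $D$ and $j\le D$, Hölder's inequality and Lemma 10 give
$$\|f^jP\|\le\|f^j\|_{L^{2D+2}}\|P\|_{L^{2+2/D}}\le e\,(CD^q)^j\|P\|.$$
Expand $\mathcal Uh$ by Taylor's formula in $\xi$. Use $\|\partial_\xi^jh\|\le D^{(j-1)/2}\|\partial_\xi h\|$, together with $|a_l|\le Cd^{-1/4}$ from (9). This yields
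$$\|\mathcal Uh-h\|\le b_l\|\partial_\xi h\|,\qquad b_l=C|a_l|D^q\le\frac1{2\sqrt D}.$$
In particular, $\mathcal U$ changes the norm of any polynomial of degree at most $D$ by a factor of at most two. Hence
$$\|\mathcal U\partial_zh\|\le2\sqrt D\,\|h-\mathbb E_zh\|\le2\sqrt D\big(\|G-\mathbb E_zG\|+2b_l\|\partial_\xi G\|\big).$$
Square this, average over the other variables, and sum over $i$ and $l$. The claim follows from (11), (12) and $\sum_lb_l^2\le CD^{2q}$. ∎

### B.4 Cumulants under Haar measure

**Lemma 6.** Let $\omega_0,\dots,\omega_\ell:\mathcal B\to[-1,1]$ and $s_0,\dots,s_\ell\in V\cap u^\perp$. Give vertex $j$ a number $h_j\ge1$ of *legs*. Consider the joint cumulant of the variables
$$\sum_{l\in\mathcal B}\omega_j(l)\langle Ov_l,s_j\rangle^{h_j},\qquad j=0,\dots,\ell.$$
It vanishes if $\sum_jh_j$ is odd. If $\sum_jh_j=2E$ and $4E^2\le N$, it equals $\sum_\sigma c_\sigma s(\sigma)$, with
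$$|c_\sigma|\le(24E^2)^EN^{1-E}.$$
Here $\sigma$ runs over pairings of the legs, and $s(\sigma)$ is the product of $\langle s_j,s_{j'}\rangle$ over its pairs. The coefficients $c_\sigma$ do not depend on the $s_j$.

*Proof.* The odd case follows from the symmetry $O\mapsto-O$. In the even case, Lemma 12 writes the joint moment as $\sum_{\pi,\sigma}v(\pi)\Gamma^{-1}(\pi,\sigma)s(\sigma)$, where
$$v(\pi)=\sum_{l_0,\dots,l_\ell}\prod_j\omega_j(l_j)\prod_{\text{pairs of }\pi}\langle v_{l_j},v_{l_{j'}}\rangle.$$
View $\pi$ as a multigraph on the vertices, with $k(\pi)\le E$ components. Summing along a spanning forest gives
$$|v(\pi)|\le3^E(N+1)^{k(\pi)}\le6^EN^{k(\pi)}.$$

Put $\operatorname{dist}(\pi,\sigma)=E-\operatorname{loops}(\pi,\sigma)$. A pairing at distance $j$ from $\pi$ is reached by $j$ switches of two pairs, so there are at most $E^{2j}$ of them. Therefore
$$\sum_{\sigma\ne\pi}(4E^2)^{-\operatorname{dist}(\pi,\sigma)}\le\frac13.\tag{13}$$
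The Neumann series for $\Gamma^{-1}$ thus converges absolutely:
$$\Gamma^{-1}(\pi,\sigma)=N^{-E}\sum_{\pi=\pi_0\ne\pi_1\ne\dots\ne\pi_t=\sigma}(-1)^tN^{-\mathrm{len}},\qquad\mathrm{len}=\sum_i\operatorname{dist}(\pi_{i-1},\pi_i).$$

Fix a partition of the vertices. The restriction of $\Gamma$ to pairings that respect the partition is the tensor product of the corresponding matrices for its parts. So the product of the moments of the parts is the same path sum, restricted to paths that respect the partition. By Möbius inversion, the cumulant is the sum over those paths whose pairings together connect all the vertices.

A loop of $\pi_{i-1}\cup\pi_i$ containing $j$ pairs of $\pi_{i-1}$ merges at most $j$ existing components. Step $i$ therefore reduces the number of components by at most $\operatorname{dist}(\pi_{i-1},\pi_i)$. So a connecting path has $\mathrm{len}\ge k(\pi_0)-1$, and
$$N^{k(\pi_0)-\mathrm{len}}\le N\,(4E^2)^{E-1-\mathrm{len}}.$$
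By (13), the sum of $(4E^2)^{-\mathrm{len}}$ over all paths ending at $\sigma$ is at most $3/2$. Combining these bounds proves the lemma. ∎

### B.5 The correlation bound

Let $\kappa_{jk}$ be the joint cumulant of $j$ copies of $f(z)$ and $k$ copies of $z$. The moment–cumulant formula and the growth condition give $|\kappa_{jk}|\le(j+k)^{C(j+k)}$ for $j+k\ge2$. Given the first layer, we have the identity of formal power series
$$\log\mathbb Ee^{ty+s^\top x}=\frac{\varsigma^2t^2+\|s\|^2}2+\sum_l\sum_{j\ge1,\,k\ge0}\frac{\kappa_{jk}}{j!\,k!}a_l^jt^j(\theta_l^\top s)^k.\tag{14}$$

**Lemma 7.** Up to $\mathcal G$-measurable terms, (14) equals $\sum_{j,k\ge1}t^j\sum_{l\in\mathcal B}w_{jk}(l)(\theta_l^\top s)^k$, where
$$\sqrt{n'}\,\|w_{jk}\|_\infty N^{-k/4}\le\big((j+k)^Cd^{-\varepsilon/12}\big)^{j+k}.$$

*Proof.* Terms with $l\notin\mathcal B$ or $k=0$ are $\mathcal G$-measurable.

Suppose $2j+k\ge p+2$, and keep the coefficient in (14). Using $\sqrt n|c|=L(c)^{p/4}$ and (9),
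$$\sqrt{n'}|a_l|^jN^{-k/4}\le C^jd^{-\varepsilon/2}N^{(p+2-2j-k)/4}\le C^{j+k}d^{-\varepsilon/2-(j+k-6)_+/8}.$$
This implies the claim. At most four pairs $(j,k)$ remain.

- The $(1,1)$ term is proportional to $u^\top s$, so it is $\mathcal G$-measurable.
- The pair $(1,3)$ remains only if $p=4$, and then $\kappa_{13}=\alpha_3=0$.
- For $(1,2)$, the sum $\sum_{\mathcal B}(\theta_l^\top s)^2$ is $\mathcal G$-measurable. We may thus replace $a_l$ by $a_l-c$. By (2), $\sqrt{n'}|a_l-c|\le2d^{-\varepsilon/2}\sqrt{L(c)}\le Cd^{-\varepsilon/2}N^{1/2}$.
- For $(2,1)$, subtracting a multiple of $u^\top s$ replaces $a_l^2$ by $a_l(a_l-c)$. Then $\sqrt{n'}|a_l(a_l-c)|\le Cd^{-\varepsilon/2}$. ∎

**Lemma 8.** Fix $k_0\ge3$ and put $S_{\mathcal B}=\sum_{l\in\mathcal B}a_l\theta_l^{\otimes k_0}$. Let $g$ be a tensor-valued polynomial of degree $D\le d^{c_0}$, with $\mathcal G$-measurable coefficients. If $c_0$ is small enough, independently of $k_0$, then
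$$|\mathbb E\langle g,S_{\mathcal B}\rangle|\le o(1)\,\|a_{\mathcal B}\|\,(\mathbb E\|g\|_F^2)^{1/2}.$$

*Proof.* Work conditionally on $\mathcal G$. Let $\mathcal D$ be the vector of all data, with dual variable $\zeta=(t_i,s_i)_{i\le n'}$. Define the formal series
$$R(\zeta)=\frac{\mathbb E[S_{\mathcal B}e^{\langle\zeta,\mathcal D\rangle}]}{\mathbb E[e^{\langle\zeta,\mathcal D\rangle}]}=\sum_{b\ge0}R_b[\zeta^b],$$
where $R_b$ is symmetric in its $b$ data modes. The $\mathcal G$-measurable terms of (14) cancel in this ratio. Thus
$$R=\sum_{\ell\ge0}\frac1{\ell!}\,\kappa_O(S_{\mathcal B},\underbrace{H,\dots,H}_{\ell}),\qquad H=\sum_{i\le n'}\sum_{j,k\ge1}t_i^j\sum_{l\in\mathcal B}w_{jk}(l)(\theta_l^\top s_i)^k,$$
where $\kappa_O$ is the joint cumulant over $O$. In particular, $R$ depends on the $s_i$ only through their components in $V$.

Apply $g(\partial_\zeta)$ at $\zeta=0$ to the identity $\mathbb E[S_{\mathcal B}e^{\langle\zeta,\mathcal D\rangle}]=R(\zeta)\,\mathbb Ee^{\langle\zeta,\mathcal D\rangle}$. Leibniz's rule and $b$ applications of Lemma 5 give
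$$|\mathbb E\langle g,S_{\mathcal B}\rangle|=\Big|\sum_{b\le D}\langle R_b,\mathbb E\nabla_V^bg\rangle\Big|\le\sum_{b\le D}(2D)^{Cb}\|R_b\|_F\,(\mathbb E\|g\|_F^2)^{1/2}.\tag{15}$$

To bound $R_b$, expand it by making three choices.

1. Choose types $(j_1,k_1),\dots,(j_\ell,k_\ell)$ with $\sum_v(j_v+k_v)=b$.
2. For each of the $k_0+\sum_vk_v$ factors $\theta_l$, choose one of the two terms in (10).
3. Choose a pairing of the $2E$ factors that contain $O$, as in Lemma 6.

There are at most $(b+k_0)^{C(b+k_0)}$ choices, and $4E^2\le N$ for small $c_0$. If $\ell\ge1$, a vertex with no factor $O$ is deterministic, so the cumulant vanishes.

Fix the choices. Summing over the $\ell$ sample indices and over one basis index per pair gives a sum of $(n')^{\ell}N^E$ orthonormal tensors. Symmetrization does not increase its norm. Each factor $\beta_l$ is at most $N^{-1/4}$ in absolute value. By Lemma 6, the term has norm at most
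$$(24E^2)^E\,\sqrt2|c|\,N^{1-k_0/4}\prod_{v=1}^\ell\big(\sqrt{n'}\,\|w_{j_vk_v}\|_\infty N^{-k_v/4}\big).$$
The deterministic term with $\ell=E=0$ obeys the same bound up to a factor of two. Lemma 7 and $|c|\sqrt N\le\sqrt2\|a_{\mathcal B}\|$ now give
$$\|R_b\|_F\le\|a_{\mathcal B}\|\,N^{1/2-k_0/4}(b+k_0)^{C(b+k_0)}d^{-\varepsilon b/12}.$$

Since $k_0\ge3$, we have $N^{1/2-k_0/4}\le N^{-k_0/12}$. Also $N\ge\sqrt d/2$ and $b+k_0\le2d^{c_0}$. The factor multiplying $(\mathbb E\|g\|_F^2)^{1/2}$ in (15) is therefore at most
$$\|a_{\mathcal B}\|\,\big(Cd^{Cc_0-1/24}\big)^{k_0}\sum_{b\ge0}\big(Cd^{Cc_0-\varepsilon/12}\big)^b.$$
For small $c_0$, this is $o(1)\|a_{\mathcal B}\|$. Averaging over $\mathcal G$ and using Jensen's inequality finishes the proof. ∎

*Proof of Theorem 2(2).* Fix $k\ge3$. Let $P_{\mathcal B}$ be the projection onto the $k$-th tensor power of the span of block $\mathcal B$. These projections are mutually orthogonal, and $P_{\mathcal B}S_k=S_{\mathcal B}$ has norm $\|a_{\mathcal B}\|$. Lemma 8 applies to $P_{\mathcal B}g_k$, so
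$$\mathbb E\|g_k-\alpha_kS_k\|_F^2\ge\sum_{\mathcal B}\mathbb E\|P_{\mathcal B}g_k-\alpha_kS_{\mathcal B}\|_F^2\ge(1-o(1))\,\alpha_k^2\sum_{\mathcal B}\|a_{\mathcal B}\|^2.$$
The blocks cover the crowded neurons. Insert this bound in (8) for $3\le k\le k_1$, and let $k_1\to\infty$ after $d\to\infty$. ∎

## C Full proofs of Corollary 1 and Theorem 3: special readouts

*Proof of Corollary 1(1).* Write $a_m=g_m/\sqrt{2M}$ and $x=n/M$. In units of $g_m$, the radius $r(a_m)$ is $\sqrt{2L/x}$, where $L=(xg_m^2/2)^{2/p}$. Condition on a strong $a_m$. The number of other readouts within this radius is binomial. Its mean, divided by $L$, is at most
$$\frac{CM}{\sqrt{Lx}}\asymp M\,x^{-1/\chi}\,|g_m|^{-2/p}.\tag{16}$$
It is of exactly this order when $|g_m|$ lies in a fixed compact subset of $(0,\infty)$.

If $n/n_*\to\infty$, Markov's inequality and (16) show that the expected crowded mass tends to zero. The first term of $\mathcal R(n)$ is at most $Md/n\to0$.

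If $n/n_*\to0$, then along subsequences either $x/d\to0$ or $x/M^\chi\to0$. Consider a neuron with $|g_m|$ in a fixed compact subset of $(0,\infty)$. In the first case it is weak. In the second case, by (16) and Chebyshev's inequality, it is weak or crowded with probability tending to one. As the compact set grows, these neurons carry all of the limiting mass $1/2$. ∎

*Proof of Corollary 1(2).* Near $a_m$, the readouts have spacing of order $a_m/m$. For a strong neuron, the count in Definition 1 is thus of order $1+m\,r(a_m)/a_m$. Since $L(a_m)\ge\sqrt d$, the neuron is crowded precisely when $na_m^2\lesssim m^\chi$, up to constants.

So neurons with $m\le m_*/C$ are strong and uncrowded, while those with $m\ge Cm_*$ are weak or crowded. The tail has mass of order $m_*^{1-2\beta}$. The head contributes at most $m_*d/n\le m_*^{1-2\beta}$. ∎

*Proof of Theorem 3.* Let $D=\lfloor d^{c_1}\rfloor\ge2$. The labels and $F$ are affine in $a$. So the risk of a degree-$D$ predictor, averaged over the first layer and the samples, is a polynomial in $a$ of degree at most $2D$.

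The Gauss–Hermite quadrature law with $D+1$ atoms matches the moments of $\mathcal N(0,1)$ up to order $2D+1$. The expected risk is therefore unchanged if we draw the $g_m=\sqrt{2M}a_m$ independently from that law. We do so.

The fourth moments are unchanged. Hence $\|a\|^2\to1/2$ in probability, and the neurons with $|g_m|\notin[1/\log d,\log d]$ have expected mass $o(1)$.

Put $n=d^{-\varepsilon/2}M^{1+p/2}$. Each remaining neuron is strong, because $M\ge d^{2/p+\varepsilon}$. It also satisfies $L(a_m)\le Md^{-\varepsilon/5}$. It is thus crowded unless fewer than $Md^{-\varepsilon/5}$ neurons share its readout.

There are only $D+1$ readout values. So these exceptions have mass at most $(D+1)d^{-\varepsilon/5}\log^2d$, which is $o(1)$ for small $c_1$. The crowded mass therefore tends to $1/2$ in probability. Apply Theorem 2(2) with $\varepsilon/2$, conditionally on $a$ and on the event $\|a\|\le1$. ∎

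## D Technical lemmas

**Lemma 9 (Minsker, 2018, Theorem 3.1).** Let $Y_1,\dots,Y_J$ be i.i.d. symmetric $N\times N$ matrices with $\|\mathbb EY_1^2\|\le v$. Put $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$. For $t>0$, the estimator $\hat Y=\frac v{Jt}\sum_i\psi(tY_i/v)$ satisfies
$$\mathbb P(\|\hat Y-\mathbb EY_1\|\ge t)\le2Ne^{-Jt^2/(2v)}.$$
Symmetric dilation extends this to random vectors with $\mathbb E\|Y_1\|^2\le v$.

**Lemma 10 (Gaussian hypercontractivity).** If $P$ is a polynomial of degree at most $D$ in standard Gaussian variables and $s\ge2$, then $\|P\|_{L^s}\le(s-1)^{D/2}\|P\|_{L^2}$.

**Lemma 11 (Tropp, 2015, Theorem 4.1.1).** For fixed $N\times N$ matrices $A_i$ and independent standard Gaussians $g_i$,
$$\mathbb E\Big\|\sum_ig_iA_i\Big\|\le\sqrt{2v\log2N},\qquad v=\max\Big\{\Big\|\sum_iA_iA_i^\top\Big\|,\Big\|\sum_iA_i^\top A_i\Big\|\Big\}.$$

**Lemma 12 (Weingarten formula; Collins and Śniady, 2006).** For pairings $\pi,\sigma$ of $\{1,\dots,2E\}$, let $\operatorname{loops}(\pi,\sigma)$ be the number of cycles in their union, and put $\Gamma(\pi,\sigma)=N^{\operatorname{loops}(\pi,\sigma)}$. If $\Gamma$ is invertible and $O$ is a Haar orthogonal $N\times N$ matrix, then
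$$\mathbb E\prod_{i=1}^{2E}\langle Ov_i,s_i\rangle=\sum_{\pi,\sigma}\Gamma^{-1}(\pi,\sigma)\prod_{\{i,j\}\in\pi}\langle v_i,v_j\rangle\prod_{\{i,j\}\in\sigma}\langle s_i,s_j\rangle.$$
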